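# How Much Can Backtracking Save When Reasoning Errors Surface Late?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning loop that keeps its first accepted candidate at each of $N$ steps needs an accepted-state error $\alpha=O(1/N)$ to guarantee success. We ask how far backtracking can relax this requirement. In our model, faults arise independently, each fault blocks every continuation at some step of the task, and a replaced step needs new successors. We show that optimal expected work is governed by a weighted count of nested intervals, each running from a fault to its exposure. With accept-or-reject feedback, this count is a lower bound for every adaptive procedure. A procedure that knows the fault rates attains it up to a fixed power. When rejections identify the faulty step, we find the optimum exactly. If all steps share one delay law and $\alpha\le1/2$, worst-case work at constant acceptance probability is $Ne^{\Theta(\sqrt{\alpha N})}$, up to constant factors, even when the law is unknown. For this class, linear work still requires $\alpha=O(1/N)$, and polynomial work is possible exactly when $\alpha=O(\log^2N/N)$.

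## 1 Introduction

A mistake in a long solution may pass its own check and cause trouble much later. Consider a proof whose second step drops a hypothesis from a lemma. The next fifty steps do not use the lemma, and the step that does cannot be completed. The solver sees repeated rejections there. It must decide whether it has been unlucky and, if not, how much work to discard.

Liu et al. (2026) analyze a loop that never discards accepted work. It retries each step up to a cap and stops if the cap is exhausted. A finite cap guarantees success probability $1-\delta$ exactly when the accepted-state error satisfies $\alpha<1-(1-\delta)^{1/N}$, provided rejections are possible. With some slack in this condition and acceptance probability $h$, the loop uses $O(N/h)$ attempts in expectation. They note that the precision threshold need not bind a system that repairs errors, and they leave restart schedules unoptimized.

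An error that leaves no trace cannot be repaired, so we study errors that are eventually exposed. Repair then has a recursive cost. Replacing an old step requires rebuilding the steps after it, and the rebuilt steps make errors of their own. We show that two errors multiply the cost when one is both made and exposed while the other is pending. No scheme of branching, restarting, or saving partial solutions avoids this multiplication.

Existing analyses of backtracking assume observable states (Azarmehr et al., 2026) or approximately correct value estimates (Rohatgi et al., 2025) for their positive results. Here a wrong state behaves exactly like a correct one until its error is exposed.

**Overview of results.** All statements concern the model of Section 2.

- **(a) A lower bound for every procedure.** We bound the attempts at each step by a sum over nested intervals. For known fault rates, the bound is tight up to a fixed power. A variant is exact when rejections identify their cause.
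- **(b) A square-root law.** When all steps share one delay law, the worst-case overhead is exponential in $\sqrt{\alpha N}$. Restarting the loop can cost an exponential in $\alpha N$.
- **(c) Examples.** Tasks with identical error rates can need quadratic, subexponential, or exponential work, depending only on the order in which results are used. For a fixed delay law, we characterize linear work and find the growth rates under power-law tails.

## 2 Preliminaries

### 2.1 Tasks, Faults, and Procedures

A task has $N$ steps and finite *hazards* $\ell_{s,n}\ge0$ for $1\le s\le n\le N$. States form a tree whose root has depth zero and is accepted. An *attempt at step $s$* chooses an accepted state of depth $s-1$ and creates a new child $v$. The child carries hidden bits $X_{v,n}$ for $s\le n\le N$, with

$$\Pr(X_{v,n}=1)=1-e^{-\ell_{s,n}}.$$

All bits are independent. If $X_{v,n}=1$, we say that $v$ has a *fault due at $n$*. A state is *$n$-clean* if no state on its path from the root, itself included, has a fault due at $n$. A state of depth $n$ is accepted exactly when it is $n$-clean. Only the earliest due date of each state matters, so the hazards simply parametrize the distribution of that date.

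A state is *correct* if its path has no faults. The task is complete when a state of depth $N$ is accepted, and such a state is correct. At a correct prefix, the acceptance probability and accepted-state error of step $t$ are

$$h_t=e^{-\ell_{t,t}},\qquad \alpha_t=1-\exp\Big(-\sum_{n>t}\ell_{t,n}\Big).$$

Retries are i.i.d. given the state and the faults on its path. These tasks therefore belong to the class of Liu et al. Their loop succeeds with probability at most $\prod_t(1-\alpha_t)$.

A *procedure* is any randomized adaptive rule for choosing attempts and stopping. It may store every accepted state and return to any of them. Under *binary feedback*, it learns only whether each attempt is accepted. Under *diagnosis*, a rejection at step $n$ also reveals which states on the path have a fault due at $n$. Let $W_t$ count attempts at step $t$, and let $W=\sum_tW_t$.

### 2.2 Nested Intervals

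Give the interval $[s,n]$ the weight $\omega_{s,n}=e^{\ell_{s,n}}-1$, the odds of the corresponding fault. A *nest around $t$* is a set of intervals that all contain $t$ and are totally ordered by inclusion. Its weight is the product of their weights, and the empty nest has weight one. Define

$$Z_t=\sum_{\text{nests }\mathcal C\text{ around }t}\ \prod_{[s,n]\in\mathcal C}\omega_{s,n}.$$

Let $Y_t\le Z_t$ be the same sum over nests whose right endpoints are distinct. Write $Z=\sum_tZ_t$ and $Y=\sum_tY_t$. The interval $[t,t]$ is compatible with every nest around $t$, so $h_tZ_t$ is the weight of the nests that omit it.

## 3 Precision and Cost of Backtracking

### 3.1 Expected Work under Binary Feedback

**Theorem 1 (Nested-interval bound).** *Fix any task. Under binary feedback, every procedure that succeeds with probability at least $1-\delta$ satisfies*

$$\mathbb E[W_t]\ge(1-\delta)Z_t\qquad\text{for every }t.$$

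*A deterministic procedure that knows the hazards and keeps only one path succeeds almost surely, with*

$$\mathbb E[W_t]\le \frac7{h_t}\,(h_tZ_t)^8\qquad\text{for every }t.$$

*In particular, the least expected work for almost-sure completion lies between $Z$ and $7Z^8$.*

The difficulty in the lower bound is that branches share work. A branch abandoned during one repair may be useful in another, so the costs of separate repairs cannot simply be added. We instead count, at each depth, the states that lead past a given step. A correlation inequality relates these counts at consecutive steps, and the resulting linear inequalities compose (Appendix A.2).

The upper bound retries locally under a cap, as Liu et al. do, but responds to exhaustion by rolling back. Each step has its own rollback schedule (Appendix A.4).

### 3.2 Exact Work with Diagnosis

*Backjumping* extends a single path. After a rejection at step $n$, it returns to the parent of the earliest state with a fault due at $n$.

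**Theorem 2 (Exact optimum).** *Fix any task. Under diagnosis, every procedure that succeeds with probability at least $1-\delta$ satisfies $\mathbb E[W_t]\ge(1-\delta)Y_t$ for every $t$. Backjumping succeeds almost surely and has $\mathbb E[W_t]=Y_t$ for every $t$.*

Backjumping thus minimizes the work at all steps simultaneously, without knowing the hazards. Its bound $\mathbb E[W]\le Y$ also holds for history-dependent faults whose conditional hazards are at most $\ell_{s,n}$ (Appendix A.3).

**Example: all errors surface at the end.** Let $\ell_{s,N}=A>0$ for $s<N$, with all other hazards zero. Then $Z\ge e^{A(N-1)}$, while $Y=\Theta(N^2)$ for fixed $A$. Diagnosis stops faults that share a due date from multiplying the cost.

### 3.3 Precision under a Common Delay Law

A task is *stationary* if $\ell_{s,n}=\ell_{n-s}$ depends only on the delay. Its acceptance probability is $h=e^{-\ell_0}$. Its accepted-state errors are at most $\alpha\in(0,1)$ exactly when

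$$\sum_{d=1}^{N-1}\ell_d\le A,\qquad A:=\log\frac1{1-\alpha}.$$

**Theorem 3 (Square-root law).** *Consider stationary $N$-step tasks with acceptance probability $h$ and accepted-state errors at most $\alpha$.*

*(a) On the task with $\ell_d=A/N$ for all $d\ge1$, every procedure that succeeds with probability at least $1-\delta$, even with diagnosis, has*

$$\mathbb E[W]\ge(1-\delta)\,\frac Nh\cdot\frac{e^{\sqrt{AN}-A}}{2+4\sqrt{AN}}.$$

*(b) On every such task, backjumping has $\mathbb E[W]\le\frac Nh e^{\sqrt{AN}+A}$. The procedure of Theorem 1 has $\mathbb E[W]\le\frac{7N}h e^{\sqrt{8AN}+8A}$.*

*(c) If $\alpha\le1/2$, one procedure that uses binary feedback and knows only $N,\alpha,h$ completes every such task almost surely. It has $\mathbb E[W]\le\frac Nh e^{C(1+\sqrt{AN})}$ for an absolute constant $C$.*

The square root arises because the intervals of a nest have different lengths. A delay law concentrated on a few lengths permits only shallow nests. A law spread over many lengths gives each interval little weight. Appendices A.5 and A.6 give the proofs.

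On the task in (a), restarting the loop of Liu et al. takes at least $e^{A(N-1)/2}$ runs in expectation. Since $\alpha\le A\le2\alpha$ when $\alpha\le1/2$, parts (a) and (c) give the following thresholds.

**Corollary 1 (Precision thresholds).** *Fix $h\in(0,1]$ and $\delta\in(0,1)$, and let $0<\alpha_N\le1/2$. Consider the least worst-case expected work that guarantees success probability $1-\delta$ on the stationary tasks of Theorem 3 with $\alpha=\alpha_N$. Under either kind of feedback, and whether or not the delay law is known, this work is*

- *$O(N)$ if and only if $\alpha_N=O(1/N)$;*
- *$N^{O(1)}$ if and only if $\alpha_N=O(\log^2N/N)$.*

## 4 Examples

### 4.1 The Order in Which Results Are Used

Let $N=2k$, fix $\alpha\in(0,1)$, and let $\sigma$ be a permutation of $\{1,\dots,k\}$. Step $i\le k$ derives a result that is wrong with probability $\alpha$. The error is exposed when step $k+\sigma(i)$ uses the result. There are no other faults.

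Each rejection has only one possible cause, so binary feedback provides diagnosis and the optimum is exactly $Y$. Nests correspond to decreasing subsequences of $\sigma$. Put $\omega=\alpha/(1-\alpha)$, and let $D_\sigma$ be the sum of $\omega^{|S|}$ over these subsequences $S$. Every interval of positive weight contains $k$, so $D_\sigma=Y_k\le Y\le ND_\sigma$.

| Order of use | Optimal expected work |
|---|---|
| Order of derivation | $2k+\omega k(k+1)$ |
| Uniformly random (averaged over $\sigma$) | $e^{(2+o(1))\sqrt{\omega k}}$ |
| Reverse order | between $(1-\alpha)^{-k}$ and $2k(1-\alpha)^{-k}$ |

For the middle row, $\mathbb E[D_\sigma]=\sum_j\binom kj\omega^j/j!\le\sum_j(\omega k)^j/(j!)^2\le e^{2\sqrt{\omega k}}$. Stirling's formula for the term $j=\lfloor\sqrt{\omega k}\rfloor$ gives the matching exponent.

All these tasks have the same $h_t$ and $\alpha_t$. The last row also shows that, without stationarity, polynomial worst-case work requires $\alpha=O(\log N/N)$ even with diagnosis.

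### 4.2 The Tail of the Delay

**Proposition 1 (Fixed delay laws).** *Fix known stationary hazards $(\ell_d)_{d\ge0}$. Let $W^*$ be the least expected work for almost-sure completion, and let $N\to\infty$.*

*(a) Under either kind of feedback, $W^*=O(N)$ if and only if $\sum_d d\,\ell_d<\infty$.*

*(b) If $\ell_d\sim\theta d^{-2}$ with $\theta>0$, then $W^*=N^{(1+\sqrt{1+4\theta})/2+o(1)}$ under diagnosis.*

*(c) If $\ell_d\sim\theta d^{-1-\beta}$ with $\theta>0$ and $0<\beta<1$, then $\log W^*\sim\frac{2\sqrt\theta}{1-\beta}N^{(1-\beta)/2}$ under diagnosis.*

*Under binary feedback, the expressions in (b) and (c) are lower bounds. They become upper bounds when $\theta$ is replaced by $8\theta$.*

A constant error rate is therefore compatible with linear work if errors have finite mean delay. Appendix A.7 gives the proof.

## 5 Related Work

**Reliable long-horizon execution.** Our starting point is Liu et al. (2026), whose acceptance probability, accepted-state error, and measure of work we adopt. Their matching work bounds concern one fixed loop. Meyerson et al. (2025) obtain reliability by voting before each step is committed. We keep the check fixed and optimize over all ways of revisiting accepted states.

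**Backtracking with imperfect information.** Azarmehr et al. (2026) find the optimal rewinding policy for a fully observed Markov chain, and it only ever withdraws the latest state. They also prove an exponential lower bound under adversarial noise. Rohatgi et al. (2025) analyze stochastic backtracking under multiplicative error bounds on the value function. Pemantle (2009) proves search lower bounds in random trees whose labels are seen on arrival. Our faults are random and stay hidden after arrival, and our bounds apply to each task separately.

**Backjumping and rollback.** Backjumping is due to Gaschnig (1979). Kondrak and van Beek (1997) compare its variants by the nodes they visit, and Song et al. (2026) apply it to language models. Zhai et al. (2026) prove that rollback to the earliest conflict is optimal for a given revision under monotone costs. *Where to Recompute* (2026) gives a related result under assumptions that include a unique blocking step. Aupy et al. (2013) study checkpointing with detection latency, which acts as extra downtime in their model. Our bounds account for repairs nested inside other repairs to any depth.

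**Techniques.** We use the correlation inequality of Harris (1960). Geometric escalation is a standard device in restart schedules (Luby et al., 1993). The sum in Section 4.1 is a weighted form of the subsequence count studied by Lifschitz and Pittel (1981). Similar sums give the subexponential bounds for randomized simplex methods (Kalai, 1992; Matoušek et al., 1996).

## 6 Discussion

**Error rate and exposure time.** Accepted-state error governs the reliability of a loop that never returns. Once backtracking is allowed, tasks with the same error rate can differ exponentially in cost. A check should therefore also be assessed by when its missed errors come to light.

**Choosing a decomposition.** Section 4.1 favors using intermediate results in the order they were derived. A stack-like order forces each inner repair to be repeated whenever an outer result fails.

## 7 Conclusion

For independent errors that are eventually exposed, nested intervals determine the optimal cost of backtracking, exactly with diagnosis and up to a fixed power without it. Under a common delay law, the $O(1/N)$ precision of Liu et al. cannot be relaxed at linear worst-case cost. At polynomial cost it can be relaxed to $O(\log^2N/N)$, and no further.

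## Limitations

**Remaining gaps.** We do not determine the best power in Theorem 1. For fixed $\alpha$ and known stationary laws, the coefficient of $\sqrt{AN}$ in the worst-case exponent is exactly $1$ with diagnosis. With binary feedback, we only place it between $1$ and $\sqrt8$.

**Modeling assumptions.** The binary upper bounds use independence, and all upper bounds use the fact that a due fault always causes rejection. Procedures cannot extend rejected states, change the generator through feedback, or edit an old step while keeping its successors. Such editing (Ginsberg, 1993; *Errors Have Dependents*, 2026) falls outside the lower bounds. We report no experiments.

## A Proofs

We use Harris's inequality: two increasing events of finitely many independent bits are nonnegatively correlated. Equivalently, an increasing event and a decreasing event are nonpositively correlated.

### A.1 Nests as Products of Kernels

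Define two kernels for $s\le r\le n$. Both equal $1+\omega_{r,n}$ when $s=r$. For $s<r$, set

$$K_n^{\rm bin}(s,r)=\omega_{s,n}\prod_{s<q\le r}(1+\omega_{q,n}),\qquad K_n^{\rm diag}(s,r)=\omega_{s,n}.$$

For $a\le r$, summation gives

$$\sum_{s=a}^rK_n^{\rm bin}(s,r)=\exp\Big(\sum_{s=a}^r\ell_{s,n}\Big),\qquad \sum_{s=a}^rK_n^{\rm diag}(s,r)=1+\sum_{s=a}^r\omega_{s,n}.\tag{1}$$

For a kernel $K$, put

$$\Sigma_t(K)=\sum_{t=s_{t-1}\ge s_t\ge\dots\ge s_N\ge1}\ \prod_{n=t}^NK_n(s_n,s_{n-1}).$$

Then $\Sigma_t(K^{\rm bin})=Z_t$ and $\Sigma_t(K^{\rm diag})=Y_t$. To see this, build a nest in order of right endpoints. Let $s_n$ be the smallest left endpoint among its intervals ending by $n$, or $t$ if there are none. The left endpoints of the intervals ending at $n$ may form any subset of $\{1,\dots,s_{n-1}\}$. The subsets that produce a given $s_n$ have total weight $K_n^{\rm bin}(s_n,s_{n-1})$. Those of size at most one have total weight $K_n^{\rm diag}(s_n,s_{n-1})$.

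### A.2 Lower Bounds in Theorems 1 and 2

By conditioning on its random choices, we may assume that the procedure is deterministic. By truncating it and letting the truncation grow, we may assume that it makes boundedly many attempts. Label the children of each state in order of creation, and sample all bits in advance.

Call a state *$n$-tested* if it lies on the path to a generated state of depth $n$. Call it *$n$-cleared* if it lies on the path to an accepted one. Let $a_{s,n}$ and $b_{s,n}$ be the expected numbers of such states at depth $s$. Only accepted states can be extended, so if the success probability is $\pi$,

$$a_{t,t}=\mathbb E[W_t],\qquad b_{s,n}\ge a_{s,n+1}\quad(s\le n<N),\qquad b_{s,N}\ge\pi.\tag{2}$$

We prove that, for the kernel matching the feedback,

$$a_{r,n}\ge\sum_{s\le r}K_n(s,r)\,b_{s,n}\qquad(r\le n).\tag{3}$$

Applying (3) and (2) alternately for $n=t,\dots,N$ then gives $\mathbb E[W_t]\ge\pi\,\Sigma_t(K)$, as required.

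**Binary feedback.** Fix $r\le n$. Call the bits $X_{v,n}$ with $v$ of depth at most $r$ *free*, and condition on all other bits. The free bits affect only the outcomes of attempts at step $n$. They affect such an outcome only through whether the depth-$r$ state on its path is $n$-clean.

List the depth-$r$ states $v_1,v_2,\dots$ in the order in which they become $n$-tested. Let $c_i$ indicate that $v_i$ is $n$-clean. The values $c_1,\dots,c_{i-1}$ determine whether $v_i$ exists and which state it is.

Fix these values, and let $S$ consist of the root and the paths to the earlier clean $v_j$. The conditioning says exactly two things:

1. All free bits on $S$ vanish.
2. The path to each earlier unclean $v_j$ has a nonzero free bit.

Given the first event, the remaining free bits are independent and the second event is increasing. The event $c_i=1$ is decreasing. Let $e_i<r$ be the last depth at which the path to $v_i$ lies in $S$. Harris's inequality and (1) give

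$$\Pr(c_i=1\mid c_1,\dots,c_{i-1})\le\exp\Big(-\sum_{e_i<s\le r}\ell_{s,n}\Big)=\Big(\sum_{e_i<s\le r}K_n^{\rm bin}(s,r)\Big)^{-1}.$$

Rearranging, summing over $i$, and averaging gives

$$a_{r,n}\ge\mathbb E\sum_ic_i\sum_{e_i<s\le r}K_n^{\rm bin}(s,r)=\sum_{s\le r}K_n^{\rm bin}(s,r)\,\mathbb E\,\#\{i:c_i=1,\ e_i<s\}.$$

The last count is the number of distinct depth-$s$ states on paths to clean $v_i$. These include every $n$-cleared state of depth $s$, which proves (3).

**Diagnosis.** No observation depends on $X_{v,n}$ before $v$ becomes $n$-tested. Hence the event that $v$ becomes $n$-tested and has an $n$-clean parent is independent of $X_{v,n}$. Call $v$ a *culprit* if this event occurs and $X_{v,n}=1$.

The expected number of culprits at depth $s$ is then $\omega_{s,n}$ times the expected number of $n$-tested, $n$-clean states at that depth. It is therefore at least $\omega_{s,n}b_{s,n}$.

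The culprits of depth at most $r$ and the $n$-cleared states of depth $r$ are distinct, and none is an ancestor of another. The subtree of each contains an $n$-tested state of depth $r$. Thus $a_{r,n}\ge b_{r,n}+\sum_{s\le r}\omega_{s,n}b_{s,n}$, which is (3). ∎

### A.3 Recursive Procedures and Backjumping

All our procedures have the following form. A call $\mathrm{Build}(a,n)$ takes an accepted state of depth $a-1$ and extends it to an accepted state of depth $n$. If $n=a-1$, it returns its input. Otherwise it runs in *rounds*. A round with *start* $r\in\{a,\dots,n\}$ does three things:

1. It truncates the current path to depth $r-1$.
2. It calls $\mathrm{Build}(r,n-1)$.
3. It attempts step $n$ up to a cap, and returns at the first acceptance.

Round $0$ has start $a$. The procedures differ in their caps and later starts. The whole task is solved by $\mathrm{Build}(1,N)$.

The input of every call $\mathrm{Build}(a,n)$ is $m$-clean for all $m\le n$. This holds at the root and is inherited in round $0$. In later rounds, the recursive call receives a prefix of a path already accepted through depth $n-1$.

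A call therefore depends only on the bits due by $n$ of the states it creates. Its law does not depend on earlier events. Bits due after $n$ on the new part of its returned path remain independent, with their original laws.

**Lemma 1.** *Let $K$ be a nonnegative kernel. Suppose that in every call $\mathrm{Build}(a,n)$:*

*(i) for $a\le r<n$, the expected number $m(r)$ of rounds with start at most $r$ is at most $\sum_{s=a}^rK_n(s,r)$;*

*(ii) the expected number of attempts at step $n$ is at most $c_n\sum_{s=a}^nK_n(s,n)$.*

*Then the procedure succeeds almost surely and $\mathbb E[W_t]\le c_t\Sigma_t(K)$.*

*Proof.* Fix $t$. For $s\le t$, put $w_t(s)=K_t(s,t)$ and $w_n(s)=\sum_{r=s}^tK_n(s,r)w_{n-1}(r)$ for $n>t$. Let $U(a,n)$ be the expected number of attempts at step $t$ in $\mathrm{Build}(a,n)$.

We claim that $U(a,n)\le c_t\sum_{s=a}^tw_n(s)$ for $a\le t\le n$. The case $n=t$ is (ii). For $n>t$, rounds that start after $t$ contribute nothing. With $m(a-1)=0$, induction and (i) give

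$$U(a,n)=\sum_{r=a}^t\big(m(r)-m(r-1)\big)U(r,n-1)\le c_t\sum_{r=a}^tm(r)\,w_{n-1}(r)\le c_t\sum_{s=a}^tw_n(s).$$

Take $a=1$ and $n=N$. Finite expected work implies termination, and the procedure terminates only on success. ∎

**Upper bound in Theorem 2.** Backjumping has cap one, and its next start is the depth of the earliest fault due at $n$. Within a call, consider the tested depth-$s$ states that have an $n$-clean parent. Each has a fault due at $n$ independently with probability $1-e^{-\ell_{s,n}}$, and the first without one is never replaced. The expected number of rounds after round $0$ with start $s$ is thus $\omega_{s,n}$.

By (1), Lemma 1 applies with $K^{\rm diag}$ and $c_n=1$. It gives $\mathbb E[W_t]\le Y_t$, and the lower bound gives equality. ∎

**History-dependent faults.** Let the law of a candidate, including its earliest due date $\tau$, depend on its hidden path. Assume that attempts from a fixed state are i.i.d., and that at step $s$

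$$\Pr(\tau=n\mid\tau\ge n,\ \text{path})\le1-e^{-\ell_{s,n}}.$$

Let $V(a,n)$ be the worst expected work of backjumping from depth $a-1$ to depth $n$, over inputs with no fault due by $n$. Children of the input are tried until one has $\tau>n$. That child costs at most $1+V(a+1,n)$.

A child with $\tau=a$ costs one attempt. A child with $\tau=m\in(a,n]$ costs at most $2+V(a+1,m-1)$. The expected number of children with $\tau=m$ is $\Pr(\tau=m)/\Pr(\tau>n)$, which is nondecreasing in each hazard. All these estimates are equalities in the independent model, so induction on $n-a$ gives $V(1,N)\le Y$.

### A.4 Upper Bound in Theorem 1

**Step 1: The schedule.** Fix a call $\mathrm{Build}(a,n)$ and use the cap $\lceil3/h_n\rceil\le4/h_n$. From an $n$-clean state, the cap is exhausted with probability at most $e^{-3}<1/16$.

Put $L_r=\sum_{s=a}^r\ell_{s,n}$ for $a-1\le r<n$, and let $\Lambda=L_{n-1}$. A *cut at $y>0$* is a round whose start is the least $r<n$ with $L_r>y$, or $n$ if there is none. For $r<n$, its start is at most $r$ exactly when $y<L_r$.

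Let $\varepsilon=3/16$, $J=\lfloor\Lambda/\varepsilon\rfloor$, and $y_i=2^{-i}\varepsilon$. Define lists of cuts by

$$Q_{J+1}=\varnothing,\qquad Q_j=(Q_{j+1},\ j\varepsilon,\ Q_{j+1})\quad(1\le j\le J).$$

After round $0$, make the cuts $Q_1,y_1,Q_1,y_2,Q_1,\dots$ until a round succeeds. *Phase $0$* is round $0$ with the first $Q_1$. *Phase $i\ge1$* is the cut $y_i$ with the following $Q_1$. Each phase traverses a binary tree that branches at $\varepsilon,2\varepsilon,\dots,J\varepsilon$.

**Step 2: A continuous comparison.** Represent the faults due at $n$ at steps $a,\dots,n-1$ by a unit-rate Poisson process on $(0,\Lambda]$. Step $s$ is faulty if $(L_{s-1},L_s]$ contains a point. A round fails if any point is present, or if an independent event of probability at most $1/16$ occurs.

A cut at $y$ with start $r$ resamples everything to the right of $L_{r-1}\le y$. In the *ideal process*, it resamples only to the right of $y$. We claim that the actual number of rounds is stochastically no larger than the ideal number.

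Run $M$ rounds regardless of their outcomes, and move the resampling points left one at a time. Suppose one moves from $y$ to $y'$. The rounds from this cut onward previously inherited a configuration $\xi$ on $(y',y]$, and now receive an independent copy.

Condition on all other randomness. Failure of all rounds before the cut is an increasing event of $\xi$, and so is failure of all remaining rounds. Both depend only on which cells of a finite partition are occupied. By Harris's inequality, passing to an independent copy cannot increase the probability that all $M$ rounds fail. This proves the claim.

The list of cuts is fixed, so every count below is nondecreasing in the number of rounds. It suffices to analyze the ideal process.

**Step 3: Reaching a phase.** A *$j$-branch* is a round that is fresh to the right of $j\varepsilon$, followed by $Q_{j+1}$. Let $f_j$ be the probability that all its rounds fail when $(0,j\varepsilon]$ is empty. Since $\Lambda<(J+1)\varepsilon$, we have $f_J\le\varepsilon+1/16=1/4$.

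For $j<J$, a $j$-branch consists of two $(j+1)$-branches. They share $(0,(j+1)\varepsilon]$ and are otherwise independent. Hence $f_j\le\varepsilon+f_{j+1}^2\le1/4$.

Phase $0$ thus fails with probability at most $1/4$. The same calculation applies to phase $i\ge1$, conditionally on the past, whenever $(0,y_i]$ is empty. That interval has not been resampled since round $0$. The probability $p_i$ of reaching phase $i$ therefore satisfies

$$p_1\le\tfrac14,\qquad p_{i+1}\le y_i+\tfrac14p_i.$$

Induction gives $p_i\le4y_i$. The expected number of phases is at most $1+4\varepsilon=7/4$.

**Step 4: Counting rounds.** Fix $a\le r<n$ and put $x=L_r$. If $x\le\varepsilon$, only round $0$ and the cuts $y_i<x$ have start at most $r$. Thus

$$m(r)\le1+4\sum_{y_i<x}y_i\le1+8x\le e^{8x}.$$

If $x>\varepsilon$, each phase contains at most $2^{x/\varepsilon}$ such rounds, because the cut $j\varepsilon$ occurs $2^{j-1}$ times in $Q_1$. Since $\log(7/2)<8\varepsilon$,

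$$m(r)\le\tfrac74\,2^{x/\varepsilon}\le(7/2)^{x/\varepsilon}\le e^{8x}.$$

The expected number of attempts at step $n$ is at most $(4/h_n)(7/4)2^J\le7e^{8\Lambda}/h_n$.

**Step 5: Composition.** Define $\tilde\ell_{s,n}=8\ell_{s,n}$ for $s<n$, and $\tilde\ell_{n,n}=0$. Let $\tilde Z_t$ be the resulting nest sum. By (1), Lemma 1 applies with the binary kernel of $\tilde\ell$ and $c_n=7/h_n$. Hence

$$\mathbb E[W_t]\le7\tilde Z_t/h_t.\tag{4}$$

For $s<n$, the new weight $(1+\omega_{s,n})^8-1$ is the sum of $\omega_{s,n}^{|S|}$ over nonempty subsets $S$ of eight colors. Thus $\tilde Z_t$ is a sum over nests that omit $[t,t]$ and whose intervals carry nonempty color sets. Separating the colors maps these injectively to 8-tuples of nests that omit $[t,t]$, and preserves weight. Therefore $\tilde Z_t\le(h_tZ_t)^8$. ∎

### A.5 Theorem 3(a) and (b)

**Step 1: Recurrences.** Write $Z(n)$ and $Y(n)$ for the totals of the stationary task with $n$ steps, and let $\omega_d=e^{\ell_d}-1$. Both totals equal $0$ at $n=0$ and $1/h$ at $n=1$.

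Consider pairs consisting of a step and a nest around it, inside $[1,n+1]$, where $n\ge1$. A pair fits in neither $[1,n]$ nor $[2,n+1]$ exactly when its nest contains $[1,n+1]$. Inclusion–exclusion gives

$$Z(n+1)-2Z(n)+Z(n-1)=(1-e^{-\ell_n})Z(n+1),\tag{5}$$

$$Y(n+1)-2Y(n)+Y(n-1)=\omega_n\,(Y(n)+1).\tag{6}$$

In (5), the full interval is compatible with every nest. In (6), removing it leaves either a pair inside $[1,n]$ or the empty nest around $n+1$.

**Step 2: Upper bound.** Let $g(x)=\log(2-e^{-x})$. On $[0,\infty)$ it is increasing and concave with $g(0)=0$, so it is subadditive. For $n\ge2$, put $x_n=\log(Z(n)/Z(n-1))$. Equation (5) says that

$$x_2=\log2+\ell_1,\qquad x_{n+1}=g(x_n)+\ell_n.$$

When all delayed hazards vanish, the solution is $\log\frac n{n-1}$. Put $z_1=0$ and $z_n=x_n-\log\frac n{n-1}$ for $n\ge2$. Monotonicity and subadditivity give $0\le z_{n+1}\le g(z_n)+\ell_n$ for $n\ge1$.

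Let $\bar z$ be the mean of $z_1,\dots,z_N$. Summing and applying Jensen's inequality gives $\bar z\le A/N+g(\bar z)$. This is equivalent to

$$(1-e^{-\bar z})^2\le1-e^{-A/N}.$$

Hence $g(\bar z)\le1-e^{-\bar z}\le\sqrt{A/N}$, and

$$Y(N)\le Z(N)=\frac Nh\,e^{N\bar z}\le\frac Nh\,e^{\sqrt{AN}+A}.$$

Theorem 2 gives the first claim of (b). Applying the same estimate to $\tilde\ell$ in (4) gives the second.

**Step 3: Lower bound.** Let $q=\sqrt{A/N}$ and $\ell_d=q^2$ for $d\ge1$. By (6), the second difference of $Y$ at $n$ is at least $q^2Y(n)$.

Choose $\kappa$ with $2\sinh(\kappa/2)=q$. The sequence $S(n)=\sinh(n\kappa)/(h\sinh\kappa)$ has the same initial values as $Y$, and its second difference is exactly $q^2S(n)$. By induction, $Y-S$ is nonnegative and nondecreasing. Since $xe^x/(1+2x)\le\sinh x\le xe^x$ for $x\ge0$,

$$Y(N)\ge\frac Nh\cdot\frac{e^{(N-1)\kappa}}{1+2N\kappa}.$$

We have $q-q^2/2\le\log(1+q)\le\kappa\le q\le(1+A)/2$. Thus $N\kappa\le\sqrt{AN}$ and $(N-1)\kappa\ge\sqrt{AN}-A-1/2$. Theorem 2 and $e^{-1/2}>1/2$ give (a). ∎

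### A.6 Theorem 3(c)

**Step 1: The procedure.** Let $B=\lceil\sqrt{N/A}\rceil$, and use the cap $R=\lceil h^{-1}\log(2/A)\rceil$. In $\mathrm{Build}(a,n)$, round $i\ge1$ has start $\max\{a,n-iB\}$. Successive rounds thus roll back $B,2B,3B,\dots$ steps.

The cap is exhausted from an $n$-clean state with probability $\eta\le A/2$. Since $A\le\log2$, a round whose retained prefix is $n$-clean succeeds with probability at least $e^{-A}(1-\eta)\ge1/4$. Put $u=3/4$.

**Step 2: Rounds of one call.** By stationarity, the expected work of a call depends only on its length. Write $T(n)$ for that of $\mathrm{Build}(1,n)$, and put $j=\lceil n/B\rceil$.

Let $\mu_k$ be the sum of $\ell_d$ over $1\le d<N$ with $\lceil d/B\rceil=k$, and add $\eta$ to $\mu_1$. Then $\sum_k\mu_k\le3A/2$.

Suppose round $0$ fails. Let $d$ be the largest delay of a fault due at $n$ among its first $n-1$ states, and put $k=\lceil d/B\rceil$. Put $k=1$ if there is no such fault. Each value $k\le j$ arises with probability at most $\mu_k$. Every round $i\ge k$ then retains an $n$-clean prefix of the round-$0$ path. So round $i\ge1$ is executed with probability

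$$P_i\le\sum_{k\le j}\mu_k\,u^{(i-k)_+}.$$

Attempts at step $n$ from $n$-clean states number at most $1/h$ in expectation. All other attempts at step $n$ belong to failed rounds, so they number at most $R\sum_iP_i\le\frac32AR(j+3)$ in expectation. Now $AR\le2/h$ and $j\le\sqrt{AN}+1$. With $c=(3\sqrt{AN}+13)/h$, we obtain

$$T(n)\le c+T(n-1)+\sum_{i\ge1}P_i\,T(\min\{iB,n-1\}),\qquad T(0)=0.\tag{7}$$

**Step 3: Solving the recurrence.** Define $\Psi(0)=1$ and

$$\gamma_j=\sum_{k\le j}\mu_k\sum_{i\ge1}u^{(i-k)_+}2^{-(j-1-i)_+},\qquad\Psi(n)=2^{1/B}\big(1+\gamma_{\lceil n/B\rceil}\big)\Psi(n-1).$$

The function $\Psi$ at least doubles every $B$ steps, and $n-1\ge(j-1)B$. Hence

$$\Psi(\min\{iB,n-1\})\le2^{-(j-1-i)_+}\Psi(n-1).$$

Induction in (7) now gives $T(n)\le cn\Psi(n)$.

It remains to bound $\sum_j\gamma_j$. The sum $\sum_{j\ge k}2^{-(j-1-i)_+}$ equals $i-k+3$ for $i\ge k$, and $2^{i-k+2}$ for $i<k$. The coefficient of $\mu_k$ in $\sum_j\gamma_j$ is therefore at most $4+\sum_{r\ge0}(r+3)u^r=28$. Thus $\sum_j\gamma_j\le42A$, and

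$$T(N)\le cN\,2^{N/B}e^{42AB}\le\frac Nh\big(3\sqrt{AN}+13\big)e^{43\sqrt{AN}+42A}.$$

Since $A\le\log2$, this proves (c). ∎

### A.7 Proposition 1

**Linear work.** At most $d+1$ intervals of delay $d$ contain a given step. Hence $hZ_t\le\exp\big(\sum_{d\ge1}(d+1)\ell_d\big)$, and Theorem 1 gives sufficiency in (a). Nests with one interval give

$$Y(N)\ge\sum_{d=1}^{N-1}(N-d)(d+1)\omega_d\ge\frac N2\sum_{d\le N/2}d\,\ell_d,$$

so Theorem 2 gives necessity.

**Power laws.** Let $\ell_d\sim\theta d^{-1-\beta}$ with $0<\beta\le1$. Let $F$ be $Z$ or $Y$, and put $x_n=\log(F(n)/F(n-1))$ for $n\ge2$. Equations (5) and (6) give $x_{n+1}=g(x_n)+\lambda_n$, where respectively

$$\lambda_n=\ell_n\qquad\text{or}\qquad\lambda_n=\log\Big(1+\omega_n\frac{1+1/Y(n)}{2-e^{-x_n}}\Big).$$

Since $Y(n)\ge n$, both cases satisfy $0\le\lambda_n\le2\omega_n$. Thus $\sum_n(x_n-g(x_n))<\infty$. The function $x-g(x)$ is positive and increasing for $x>0$, so $x_n\to0$. It follows that $\lambda_n\sim\ell_n$. Comparison with the solution for zero delayed hazards also gives $x_n\ge1/n$.

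Put $\xi_n=cn^{-(1+\beta)/2}$, where $c>0$, and $c>1$ if $\beta=1$. Since $g(x)=x-x^2+O(x^3)$,

$$\xi_{n+1}-g(\xi_n)\sim\big(c^2-c\,\mathbf 1_{\{\beta=1\}}\big)n^{-1-\beta}.$$

Let $c_*$ be the positive root of $c^2-c\,\mathbf 1_{\{\beta=1\}}=\theta$. If $c>c_*$, then $x_{n+1}-\xi_{n+1}\le g(x_n)-g(\xi_n)$ for large $n$. If $c<c_*$, the reverse inequality holds.

For large $n$, both $x_n$ and $\xi_n$ lie in $[1/n,\infty)$, where

$$0\le g'(x)=\frac1{2e^x-1}\le\frac n{n+2}.$$

Therefore $(x_n-\xi_n)_+=O(n^{-2})$ in the first case, and $(\xi_n-x_n)_+=O(n^{-2})$ in the second. Letting $c\to c_*$ shows that $x_n\sim c_*n^{-(1+\beta)/2}$.

Summing over $n$ gives the stated asymptotics for both $\log Y(N)$ and $\log Z(N)$. Theorem 2 proves (b), (c), and the binary lower bounds. The same calculation for $\tilde\ell$, combined with (4), proves the binary upper bounds. ∎
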